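\documentclass[conference,a4paper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exmp}[thm]{Example}
\newcommand{\dv}{\mathbf{d}}

\begin{document}
\title{Error Correcting Delivery for Symmetric Batch Prefetching When a Few Users May Declare Failure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Karat, Thomas and Rajan found the best linear delivery scheme for coded caching with symmetric batch prefetching over a shared link with $\delta$ worst-case errors. For large packets it uses $2\delta$ redundant packets. We ask how far this can be improved if up to $s$ of the $K$ users, who all receive the same corrupted word, may declare failure, while none may output a wrong file. Suppose that the demands are distinct, each subfile is cached by at least $s$ users, and $\delta$ is below an explicit threshold. We show that for large packets the optimal redundancy is $\delta+\lfloor\delta/(s+1)\rfloor$, up to one packet. Our scheme is nonlinear. With many users, each caching a fraction $\mu$ of the library, and errors amounting to a fixed fraction of a file, linear schemes need redundancy $(2-o(1))\delta/(1+s\mu)$. For long files on a binary link with a fraction $p<1/4$ of worst-case errors, we approach the Shannon capacity $1-H(p)$. The number of failures depends only on $p$, $\mu$ and the gap to capacity.
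\end{abstract}

\section{INTRODUCTION}

In coded caching \cite{MaN}, users store parts of a library before their demands are known, and the server later sends combinations of subfiles that are useful to many users at once. On an error-free link, symmetric batch prefetching followed by the delivery scheme of Yu, Maddah-Ali and Avestimehr (YMA) is optimal among schemes with uncoded prefetching \cite{YMA}.

Karat, Thomas and Rajan \cite{KTR} let $\delta$ of the transmissions be corrupted. Using the index coding bounds of \cite{DSC}, they proved that concatenating the YMA scheme with a shortest linear code of distance $2\delta+1$ is an optimal linear scheme for this prefetching. Similar results were then obtained for small buffers \cite{KTR2} and for shared caches \cite{KDTR}. The price is that of unique decoding. Every corrupted packet costs two packets, and on a binary link the rate grows without bound as the error fraction approaches $1/4$.

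These works require every user to decode. We show that much of the price is paid for the last few users. We keep the prefetching and the worst-case errors of \cite{KTR}, and we still forbid wrong outputs, but we let at most $s$ users declare failure. If the demands are distinct and each subfile is cached by $r\geq s$ users, ignoring $s$ users from the start saves nothing. Changing the code that is concatenated with the YMA scheme saves nothing either. The gain comes from replacing the XORs of the YMA scheme by integer sums. The caches can then test a candidate signal, and a false candidate deceives only a few users.

The paper makes the following contributions.
\begin{itemize}
\item We prove lower bounds for all delivery schemes, linear or not. For $s=0$ and large packets they show that the scheme of \cite{KTR} cannot be shortened (Section \ref{sec:lower}).
\item For large packets and $\delta$ in the range (\ref{eq:range}), we achieve redundancy $\delta+\lfloor\delta/(s+1)\rfloor+1$ for every demand. For distinct demands and $s\leq r$ this is optimal up to one packet. Thus a single failure removes about a quarter of the redundancy. We also obtain the average and peak rates in the limit of many users (Section \ref{sec:scheme}).
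\item We show that in this limit linear schemes are strictly suboptimal when $s\geq1$ and each user caches less than a fraction $1/(s+2)$ of the library (Section \ref{sec:linear}).
\item For long files on a binary link with error fraction $p<1/4$, we approach the capacity $1-H(p)$ with a number of failures that, for a given cached fraction, does not grow with $K$. For many users caching at most half the library, we find the order of the number of failures needed near $p=1/4$ (Section \ref{sec:binary}).
\end{itemize}

We are not aware of earlier results for $s\geq1$, but several of our tools are borrowed. The expression $\delta+\lfloor\delta/(s+1)\rfloor$ is that of the generalized Singleton bound for lists of size $s+1$ \cite{ST}, \cite{GST}, and our converse adapts the error pattern used there. Pruning a decoded list with the help of a noiseless side channel or a secret key is due to \cite{Gur}, \cite{Lan}. Neither is available here, and the errors may depend on all the files. Our tests use strict convexity in the manner of Behrend \cite{Beh}. The test in Section \ref{sec:scheme} is close to polytope codes \cite{KTT} and to the induced matchings of \cite{AMS}. The test in Section \ref{sec:binary} is a form of the multiparty protocol of Chandra, Furst and Lipton \cite{CFL}.

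We write $[K]=\{1,\ldots,K\}$, $H$ for the binary entropy function and $\|\cdot\|$ for the Euclidean norm. The base of $\log$ is 2, and $\binom{a}{b}=0$ for $0\leq a<b$.

\section{Preliminaries and Background}
This section recalls the prefetching scheme, the set of subfiles behind its converse, and three facts about binary codes.

\subsection{Symmetric Batch Prefetching and the YMA Scheme}
A library $X$ consists of $N$ files $X_1,\ldots,X_N$ of $F$ bits each. Fix an integer $r$ with $1\leq r\leq K-1$. File $i$ is split into subfiles $X_{i,A}$ of $f=F/\binom{K}{r}$ bits, one for each $r$-subset $A$ of $[K]$. User $k$ caches the subfiles with $k\in A$, which form a fraction $r/K$ of the library. Under the demand $\dv=(d_1,\ldots,d_K)$, user $k$ wants $X_{d_k}$. Let $N_e(\dv)$ be the number of distinct files requested, and put
$$\kappa(\nu)=\binom{K}{r+1}-\binom{K-\nu}{r+1}.$$
A set of \emph{leaders} contains exactly one user for each requested file. The YMA scheme sends $\bigoplus_{k\in S}X_{d_k,S\setminus\{k\}}$ for each of the $\kappa(N_e(\dv))$ sets $S$ of size $r+1$ that contain a leader. Below, $S$ always denotes an $(r+1)$-subset of $[K]$. The fraction of such sets that miss $\nu$ given users is
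\begin{equation}\label{eq:miss}
\binom{K-\nu}{r+1}\Big/\binom{K}{r+1}\leq(1-r/K)^{\nu}.
\end{equation}

\subsection{Confusable Libraries}
Two libraries are \emph{$k$-confusable} if they give user $k$ the same cache but differ in file $d_k$. The \emph{density} of a set of libraries is its size divided by $2^{NF}$. The next lemma restates the generalized independent set of \cite{KTR}.

\begin{lem}\label{lem:density}
Let users $k_1,\ldots,k_\nu$ have distinct demands. A set of libraries that contains no $k_i$-confusable pair for any $i$ has density at most $2^{-f\kappa(\nu)}$.
\end{lem}
\begin{IEEEproof}
Mark the subfiles $X_{d_{k_i},A}$ with $A\cap\{k_1,\ldots,k_i\}=\emptyset$. There are $\sum_{i=1}^{\nu}\binom{K-i}{r}=\kappa(\nu)$ of them. Suppose that two distinct libraries agree on all unmarked subfiles, and take the least $i$ for which they differ in file $d_{k_i}$. User $k_i$ caches none of the subfiles in which they differ, so they are $k_i$-confusable. Hence the set contains at most one library for each value of the unmarked subfiles.
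\end{IEEEproof}

\subsection{Binary Codes}\label{sec:codes}
Fix $0<p<1/2$. A binary Hamming ball of radius $pn$ has between $2^{nH(p)-O(\log n)}$ and $2^{nH(p)}$ points. For $p<1/4$, the Plotkin bound \cite{Plo} says that a binary code of length $n$ and distance at least $2\lfloor pn\rfloor+1$ has at most $2^{(1-4p)n+O(\log n)}$ words. Finally, fix $0<\epsilon<1-H(p)$. Li and Wootters \cite[Theorem 2.4]{LW} proved that, with probability tending to one, a random linear code of rate $1-H(p)-\epsilon$ has at most $H(p)/\epsilon+2$ codewords in every ball of radius $pn$.

\section{SYSTEM MODEL}
The prefetching is always symmetric batch prefetching, and the demand $\dv$ is known to everyone. A transmission is a packet of $P$ bits, and a subfile has the size of $m$ packets, so that $f=mP$. The choice $m=1$ is that of \cite{KTR}, and $P=1$ gives a binary link.

The server sends a word $E(X)$ of $n$ packets. Since the link is shared, all users receive the same word $y$, which differs from $E(X)$ in at most $\delta$ packets. Each user computes its output from $y$ and its cache.

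Let $0\leq s<K$. The encoder and decoders form a \emph{$(\delta,s)$-scheme} if, for every library and every such $y$, each user either outputs its requested file or declares failure, and at most $s$ users declare failure. The failing users may depend on $X$ and $y$. The case $s=0$ is the problem of \cite{KTR}.

The least length of a $(\delta,s)$-scheme is denoted by $n^*(\dv,\delta,s)$. A scheme of length $n$ has \emph{rate} $nP/F$ and \emph{redundancy} $n-m\kappa(N_e(\dv))$. The minimum average rate is the mean of $n^*P/F$ over uniform $\dv\in[N]^K$, and the minimum peak rate is its maximum.

All our lower bounds use one observation. If $X$ and $X'$ are $k$-confusable and both $E(X)$ and $E(X')$ are within distance $\delta$ of $y$, then user $k$ must declare failure when the library is $X$ and $y$ is received.

\section{Lower Bounds for Symmetric Batch Prefetching}\label{sec:lower}
Let $\nu_s(\dv)$ be the least number of distinct files requested by a set of $K-s$ users. In particular $\nu_0(\dv)=N_e(\dv)$.

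\begin{lem}\label{lem:singleton}
If $P>K$, then
$$n^*(\dv,\delta,s)\geq m\kappa(\nu_s(\dv))+\delta+\lfloor\delta/(s+1)\rfloor.$$
\end{lem}
\begin{IEEEproof}
Put $\kappa_s=\kappa(\nu_s(\dv))\geq1$ and $\eta=\lfloor\delta/(s+1)\rfloor$. Suppose that a shorter scheme exists. By appending zero packets we may assume that $n=m\kappa_s-1+\delta+\eta$. Let $U$ be the first $m\kappa_s-1$ positions. The other $\delta+\eta$ positions contain disjoint sets $J_0,\ldots,J_{s+1}$ of size $\eta$.

Call user $k$ \emph{undecided} at $X$ if some $X'$ is $k$-confusable with $X$ and has $E(X')_U=E(X)_U$. Suppose that $s+1$ users are undecided at $X^{(0)}$, as witnessed by $X^{(1)},\ldots,X^{(s+1)}$. Choose $y$ to agree with $E(X^{(i)})$ on $U\cup J_i$ for $0\leq i\leq s+1$. Since $|U\cup J_i|=n-\delta$, all these words are within distance $\delta$ of $y$. Then $s+1$ users fail at $(X^{(0)},y)$, which is not allowed.

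We can therefore choose for each $X$ a set $B(X)$ of $s$ users that contains all undecided users. Classify the libraries by the pair $(B(X),E(X)_U)$. There are at most $2^{K+P(m\kappa_s-1)}<2^{f\kappa_s}$ classes. A class contains no $k$-confusable pair for any $k$ outside its set $B$, so by Lemma \ref{lem:density} its density is at most $2^{-f\kappa_s}$. The classes thus cannot cover all libraries, a contradiction.
\end{IEEEproof}

For distinct demands, the next lemma extends the $\alpha$-bound used in \cite{KTR} to $s\geq1$.

\begin{lem}\label{lem:alpha}
Let the demands be distinct and $2^f\geq K$. The words of any $(\delta,s)$-scheme include a code of size $2^{f\binom{K-s}{r+1}}$ and distance at least $2\delta+1$.
\end{lem}
\begin{IEEEproof}
For each $r$-set $A$ with $j=\min A\geq s+2$, let $(X_{d_1,A},\ldots,X_{d_{j-1},A})$ range over a $[j-1,j-1-s,s+1]$ Reed--Solomon code over $\mathbb{F}_{2^f}$. Set all other subfiles to zero. The total dimension is the number of pairs $(i,A)$ with $s<i<\min A$, which is $\binom{K-s}{r+1}$.

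Given two distinct such libraries, choose a set $A$ at which they differ with $j=\min A$ least. Users $1,\ldots,j-1$ have the same caches in both, and the requested files of at least $s+1$ of these users differ. Hence no $y$ is within distance $\delta$ of both words.
\end{IEEEproof}

\section{Error Correcting Delivery Scheme for Large Packets}\label{sec:scheme}
We now construct a scheme that meets Lemma \ref{lem:singleton}. The following example shows why the XORs have to be replaced.

\begin{exmp}
Let the demands be distinct and $s\leq r$. Different YMA sums involve different subfiles, and each sum has a term unknown to any given user. Hence every value of the YMA signal is consistent with every cache. A false signal that differs from the true one at $S$ confuses all $r+1$ users in $S$. Any code concatenated with the YMA scheme must therefore still have distance $2\delta+1$.
\end{exmp}

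In the construction $N$, $K$ and $r$ are fixed and $f\to\infty$. Put
$$\ell=\lfloor(\log f)/5\rfloor,\qquad Q=2^\ell,\qquad D=\lceil f/\ell\rceil.$$
Then $D=o(f)$, $Q^D=2^{f+o(f)}$ and $Q^4=o(D)$. An \emph{array} $x$ consists of a vector $x_{i,A}\in\{0,\ldots,Q-1\}^D$ for each subfile. After padding with zeros, a library is an array. For $S=\{k_0<\cdots<k_r\}$ define
$$x_{S,k_i}=(-1)^i\,x_{d_{k_i},S\setminus\{k_i\}},\qquad \sigma_S(x)=\sum_{k\in S}x_{S,k}\in\mathbb{Z}^D.$$
We call $\sigma(x)=(\sigma_S(x))_S$ the \emph{signal}. Signs of this kind were used over finite fields in \cite{WSJTC}. Each $\sigma_S$ takes at most $(2(r+1)Q)^D=2^{f+o(f)}$ values. A user $k\in S$ caches every term of $\sigma_S$ other than $x_{S,k}$, so the signal and the cache determine its file.

\begin{lem}\label{lem:leaders}
For any set of leaders, the sums $\sigma_S$ with $S$ containing a leader determine the signal.
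\end{lem}
\begin{IEEEproof}
Work in one of the $D$ coordinates, and in the exterior algebra of $\mathbb{R}^K$ with its standard basis. We have
$$\sum_S\sigma_S\,\mathbf{e}_S=\sum_i\xi_i\wedge\sum_A x_{i,A}\,\mathbf{e}_A,\qquad \xi_i=\sum_{k:\,d_k=i}\mathbf{e}_k.$$
Consider the algebra homomorphism that sends $\mathbf{e}_k$ to $\mathbf{e}_k-\xi_{d_k}$ if $k$ is a leader, and fixes $\mathbf{e}_k$ otherwise. It kills every $\xi_i$, and hence every signal. It fixes $\mathbf{e}_S$ when $S$ has no leader. A difference of two signals that is supported on such sets is both killed and fixed, so it is zero.
\end{IEEEproof}

Call $x$ \emph{balanced} if, for all $S$ and all distinct $j,k\in S$, the number $\|x_{S,j}-x_{S,k}\|^2$ is within $D$ of its mean over a uniformly random array. This number is a sum of $D$ independent terms in $[0,4Q^2]$. By Chebyshev's inequality each condition fails with probability at most $4Q^4/D$. Thus a fraction $1-o(1)$ of the arrays is balanced.

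Let $\mathcal{V}_k(x)$ be the set of signals of the balanced arrays that give user $k$ the same cache as $x$. User $k$ can compute this set. The next lemma says that the sets of different users have small intersections. Put
$$\gamma(b)=\binom{K-1}{r}-\binom{K-b}{r},\qquad 1\leq b\leq K.$$

\begin{lem}\label{lem:pair}
For every balanced $x$ and every set $B$ of $b\geq1$ users,
$$\Big|\bigcap_{k\in B}\mathcal{V}_k(x)\Big|\leq2^{f(\kappa(N_e(\dv))-\gamma(b))+o(f)},$$
where the term $o(f)$ does not depend on $x$.
\end{lem}
\begin{IEEEproof}
Fix $j\in B$ and a set of leaders containing $j$. Let $\sigma'$ lie in the intersection, and let $S$ contain $j$ and some other $k\in B$. There are balanced arrays $x'$ and $x''$ with signal $\sigma'$ that agree with $x$ on the caches of $j$ and $k$ respectively.

Put $a=\sigma'_S-\sigma_S(x)$ and $u=x_{S,j}-x_{S,k}$. Among the terms of $\sigma_S$, the array $x'$ can change only the term of $j$, and $x''$ only the term of $k$. Therefore
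$$x'_{S,j}-x'_{S,k}=u+a,\qquad x''_{S,j}-x''_{S,k}=u-a.$$
All three arrays are balanced, so
$$2\|a\|^2=\|u+a\|^2+\|u-a\|^2-2\|u\|^2\leq4D.$$
As $a$ is an integer vector, the absolute values of its entries sum to at most $2D$. This leaves at most $2^D\binom{3D}{D}=2^{o(f)}$ choices for $\sigma'_S$.

Exactly $\gamma(b)$ sets $S$ contain $j$ and another member of $B$. They are among the $\kappa(N_e(\dv))$ sets that contain a leader. Each of the remaining sets with a leader allows at most $2^{f+o(f)}$ values of $\sigma'_S$. Lemma \ref{lem:leaders} completes the proof.
\end{IEEEproof}

\begin{thm}\label{thm:main}
Fix $N,K,r,m,s$ and $\delta$ with
\begin{equation}\label{eq:range}
s\,\delta\leq(s+1)\,m\,\gamma(s+1),
\end{equation}
and put $\Delta=\delta+\lfloor\delta/(s+1)\rfloor$. For all sufficiently large $P$ and every demand $\dv$,
$$m\kappa(\nu_s(\dv))+\Delta\leq n^*(\dv,\delta,s)\leq m\kappa(N_e(\dv))+\Delta+1.$$
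The optimal redundancy is thus $\Delta$ or $\Delta+1$ if $N_e(\dv)\geq K-r+s$, or if every requested file is requested by more than $s$ users.
\end{thm}
\begin{IEEEproof}
The lower bound is Lemma \ref{lem:singleton}. In the two cases named, $\nu_s(\dv)\geq K-r$ or $\nu_s(\dv)=N_e(\dv)$, so the two values of $\kappa$ agree.

For the upper bound write $\kappa=\kappa(N_e(\dv))$, $\rho=\delta/(s+1)$ and $n=m\kappa+\Delta+1$. Then
\begin{equation}\label{eq:slack}
n-\delta-m\kappa\geq\rho+1/(s+1).
\end{equation}
We have $\gamma(1)=0$, and the increments $\gamma(b+1)-\gamma(b)=\binom{K-b-1}{r-1}$ do not increase. Hence (\ref{eq:range}) gives
\begin{equation}\label{eq:concave}
m\gamma(b)\geq(b-1)\rho,\qquad1\leq b\leq s+1.
\end{equation}
Since $\kappa\geq\binom{K-1}{r}\geq\gamma(s+1)$, it also follows that $n>s\rho+\delta+\rho=2\delta$.

\emph{The code.} There are $2^w$ arrays, where $w=N\binom{K}{r}\ell D$. Reserve $h=\lceil\log(w+1)\rceil=o(P)$ bits of each packet for a header. The other bits form a symbol of an alphabet of size $q=2^{P-h}$. Assign to each signal $\sigma$ an independent, uniformly random word $C(\sigma)$ of $n$ such symbols.

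An \emph{attack} on a balanced array $x$ consists of disjoint nonempty sets $B_1,\ldots,B_L$ with $s+1$ users in total, and distinct signals
$$\sigma^{(i)}\in\bigcap_{k\in B_i}\mathcal{V}_k(x)\setminus\{\sigma(x)\},\qquad1\leq i\leq L,$$
such that $C(\sigma(x))$ and all the words $C(\sigma^{(i)})$ lie in one ball of radius $\delta$. An array is \emph{good} if it is balanced and there is no attack on it.

A ball of radius $\delta$ has at most $2^nq^\delta$ points. So $L+1$ independent uniform words lie in a common ball with probability at most
$$q^n(2^nq^{\delta-n})^{L+1}=2^{P(\delta-L(n-\delta))+o(P)}.$$
Fix a balanced $x$ and sets $B_i$ of sizes $b_i$. By Lemma \ref{lem:pair} and the union bound, an attack with these sets exists with probability at most $2^{P\beta+o(P)}$, where
\begin{align*}
\beta&=\delta-L(n-\delta-m\kappa)-m\sum_{i=1}^{L}\gamma(b_i)\\
&\leq\delta-L\rho-\frac{L}{s+1}-(s+1-L)\rho=-\frac{L}{s+1}.
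\end{align*}
Here we used (\ref{eq:slack}) and (\ref{eq:concave}). The number of choices of the sets $B_i$ does not depend on $P$. The expected fraction of good arrays is therefore $1-o(1)$, and we fix a code $C$ for which at least half of all arrays are good.

\emph{Decoding a good array.} Suppose that $x$ is good and $C(\sigma(x))$ is sent. User $k$ lists the signals in $\mathcal{V}_k(x)$ whose words are within distance $\delta$ of the received word. The true signal is in this list. If it is the only one, the user recovers its file, and otherwise it declares failure. If $s+1$ users failed, we could choose a false signal from the list of each and group these users by the signal chosen. This would be an attack on $x$. Hence at most $s$ users fail.

\emph{Arbitrary libraries.} Add arrays entrywise modulo $Q$. If $w+1$ arrays are chosen independently and uniformly as shifts, the probability that none of them moves a given array to a good one is at most $2^{-w-1}$. So there is a fixed list of $w+1$ shifts such that every array is made good by one of them.

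The server applies such a shift to the library, encodes the result, and writes the index of the shift in every header. Since $n>2\delta$, every user finds the index by majority. It then applies the shift to its cache, decodes as above, and removes the shift from the result.
\end{IEEEproof}

\begin{cor}\label{cor:rate}
Fix $s\geq1$, $0<\mu<1$ and
$$0<\tau<\frac{s+1}{s}(1-\mu)\big(1-(1-\mu)^s\big).$$
Let $K\to\infty$ with $r/K\to\mu$ and $\delta P/F\to\tau$. Let $N$ vary arbitrarily, and for each system take $P$ large enough for Theorem \ref{thm:main}. Then the minimum average rate and the minimum peak rate exceed the corresponding error-free YMA rates by
$$\Big(1+\frac{1}{s+1}\Big)\tau+o(1).$$
\end{cor}
\begin{IEEEproof}
We have $\gamma(s+1)/\binom{K}{r}\to(1-\mu)(1-(1-\mu)^s)$, so (\ref{eq:range}) holds for large $K$. One packet contributes $o(1)$ to the rate. It remains to show that the bounded quantity $(\kappa(N_e(\dv))-\kappa(\nu_s(\dv)))/\binom{K}{r}$ tends to zero in probability for a uniform demand, and also tends to zero for some demand with $N_e(\dv)=\min\{N,K\}$.

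By passing to subsequences we may assume that $N$ is constant or tends to infinity. In the first case, with probability $1-o(1)$ every file is requested more than $s$ times, and the quantity is then zero. In the second case $N_e(\dv)\to\infty$, both in probability and for the peak demand. Now use $\nu_s(\dv)\geq N_e(\dv)-s$ and (\ref{eq:miss}).
\end{IEEEproof}

\begin{exmp}
Take $N=K=10$, $r=3$, $m=1$, distinct demands and large packets. The YMA scheme sends $210$ packets. For $\delta=48$, the scheme of \cite{KTR} over $\mathbb{F}_{2^P}$ adds $96$ packets, which is optimal for $s=0$. Since $\gamma(2)=28$, $\gamma(3)=49$ and $\gamma(4)=64$, condition (\ref{eq:range}) holds for $s=1,2,3$. The optimal redundancy is $72$ or $73$ with one failure, $64$ or $65$ with two, and $60$ or $61$ with three.
\end{exmp}

\section{Suboptimality of Linear Delivery Schemes}\label{sec:linear}
A scheme is \emph{linear} if its encoder is linear over $\mathbb{F}_2$. This includes encoders that are linear over an extension field, and it places no restriction on the decoders. In a linear scheme a user can test only those combinations of transmitted bits that it already knows, and we show that such combinations are expensive.

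\begin{thm}\label{thm:linear}
Fix $s\geq0$, $0<\mu<1$ and $\tau>0$. Let $K\to\infty$ with $r/K\to\mu$ and $\delta P/F\to\tau$, and let the demands be distinct. For any packet sizes, every linear $(\delta,s)$-scheme has rate
$$R\geq\frac{1-\mu}{\mu}+\frac{2\tau}{1+s\mu}-o(1).$$
\end{thm}
\begin{IEEEproof}
Put $R_\mu=(1-\mu)/\mu$. We may assume that $R$ is bounded. For large $K$ there is an $r$-set $A$ that avoids $s+1$ given users. Changing $X_{d_k,A}$ for each of these users $k$ gives a library that is confusable with $X$ for all of them. Hence $n>2\delta$.

We work with linear forms in the bits of the library. Let $T$ be the span of all transmitted bits, and $T_U$ the span of those in the first $n-2\delta$ packets. Let $Z_k$ and $W_k$ be the spans of the bits cached and requested by user $k$, and put
$$T_k=T\cap Z_k,\qquad T_k^+=T\cap(Z_k+W_k).$$

\emph{Many users have small $T_k$.} Order the bits of the library. The dimension of a space of forms equals the number of bits that occur as leading bits of its nonzero members. A leading bit of $T_k^+$ is a leading bit of $T$ that user $k$ caches or requests, and each bit is cached or requested by at most $r+1$ users. Thus
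$$\sum_k\dim T_k^+\leq(r+1)\dim T\leq(r+1)RF.$$
Call user $k$ \emph{served} if $W_k\subseteq T+Z_k$. Any other user fails even without errors, so at least $K-s$ users are served. A served user has $T_k^++Z_k=W_k+Z_k$, and so $\dim T_k^+-\dim T_k=(1-r/K)F$. The sum of $\dim T_k$ over the served users is therefore at most
$$(r+1)RF-(K-s)(1-r/K)F,$$
which is $KF(\mu(R-R_\mu)+o(1))$. Let $G$ consist of the $g=\lceil\sqrt K\rceil$ served users with the smallest $\dim T_k$. Each of them has $\dim T_k\leq F(\mu(R-R_\mu)+o(1))$.

For an $s$-subset $I$ of $G$, let $T(I)=T_U+\sum_{j\in I}T_j$. Then
\begin{equation}\label{eq:TI}
\dim T(I)\leq F\big(R-2\tau+s\mu(R-R_\mu)+o(1)\big).
\end{equation}
Call $k\in G\setminus I$ \emph{safe for $I$} if
$$\dim(T(I)+T_k^+)-\dim(T(I)+T_k)\leq s.$$

\emph{Every $(s+1)$-subset $B$ of $G$ has a member $k$ that is safe for $B\setminus\{k\}$.} Suppose not, and consider the space of libraries on which $T_U+\sum_{j\in B}T_j$ vanishes. For each $k\in B$, those on which $T_k^+$ also vanishes form a subspace of codimension at least $s+1$. Since $s+1<2^{s+1}$, some library $z$ in the space avoids all these subspaces.

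For $k\in B$, the forms in $T\cap Z_k$ vanish at $z$. So there is a library $z_k$ at which the forms in $T$ take the same values as at $z$ and the forms in $Z_k$ vanish. Some form in $T_k^+$ is nonzero at $z_k$, so file $d_k$ of $z_k$ is nonzero. Thus $z_k$ is $k$-confusable with the zero library. All the $z_k$ have the same word $E(z)$, which has at most $2\delta$ nonzero packets. A word within distance $\delta$ of both $0$ and $E(z)$ makes all of $B$ fail at the zero library, a contradiction.

\emph{Conclusion.} By counting, some $I$ has at least $\binom{g}{s+1}/\binom{g}{s}=(g-s)/(s+1)$ safe users. Adding at most $s$ forms for each of them to $T(I)$ gives a space $T'$ with $T_k^+\subseteq T'+T_k$, and hence $W_k\subseteq T'+Z_k$, for every safe $k$. The libraries on which $T'$ vanishes have density $2^{-\dim T'}$ and contain no $k$-confusable pair for safe $k$. The number of safe users tends to infinity, so Lemma \ref{lem:density} and (\ref{eq:miss}) give $\dim T'\geq F(R_\mu-o(1))$.

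We added at most $sg=o(F)$ forms. Comparison with (\ref{eq:TI}) now gives $(1+s\mu)(R-R_\mu)\geq2\tau-o(1)$.
\end{IEEEproof}

For $s\geq1$, we have $2/(1+s\mu)>1+1/(s+1)$ exactly when $\mu<1/(s+2)$. For such $\mu$ and $N\geq K$, linear schemes miss the peak rate of Corollary \ref{cor:rate}. As $\mu\to0$ with $s$ fixed, the fraction of the redundancy $2\delta$ that they can save tends to zero, whereas our scheme saves the fraction $s/(2s+2)$.

\section{Error Correcting Delivery over a Binary Link}\label{sec:binary}
We now take $P=1$ and $\delta=\lfloor pn\rfloor$. A one-bit packet has no room for a header, so we use a test that works for every library without a shift. Let $R_0=(K-r)/(r+1)$ be the error-free rate for distinct demands.

\begin{thm}\label{thm:binary}
Fix $N,K,r,s$, distinct demands and $0<p<1/4$. The following hold for $(\lfloor pn\rfloor,s)$-schemes of rate $R=n/F$ as $F\to\infty$.
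\begin{enumerate}
\item[(a)] Let $0<\epsilon<1-H(p)$ and $s\geq3t(H(p)/\epsilon+1)$, where
$$t=\Big\lceil\frac{K}{r}\ln\frac{3}{1-H(2p)}\Big\rceil.$$
There are schemes with $R\leq R_0/(1-H(p)-\epsilon)+o(1)$.
\item[(b)] If $s\leq r$, every scheme has $R\geq R_0/(1-H(p))-o(1)$.
\item[(c)] Every scheme has $(1-4p)R\geq\binom{K-s}{r+1}/\binom{K}{r}-o(1)$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
(a) View the library as an array $x$. For each $S$ put
$$v_S=\sum_{k\in S}k\,x_{S,k},\qquad\lambda_S=\|v_S\|^2.$$
The integer $\lambda_S$ has $O(\log f)$ bits. So $(\sigma_S,\lambda_S)$ can be written as a block of fixed length $f+o(f)$. The \emph{message} consists of these $\binom{K}{r+1}$ blocks. Encode it with a uniformly random binary generator matrix, using the least $n$ for which the code rate is at most $1-H(p)-\epsilon$. This gives the stated value of $R$.

With probability $1-o(1)$ the encoding is injective and, by Section \ref{sec:codes}, each ball of radius $pn$ contains at most $H(p)/\epsilon+2$ codewords. We need one more property. Let $B$ be a set of $3t$ users, split into three parts of size $t$. A set $S$ with $|S\cap B|\leq2$ misses one of the parts. By (\ref{eq:miss}), the fraction of such sets is at most $3e^{-tr/K}\leq1-H(2p)$. Hence at most $2^{(1-H(2p))(1-H(p))n}$ strings are supported on their blocks. A nonzero string has a codeword of weight at most $2pn$ with probability at most $2^{-(1-H(2p))n}$. By the union bound we can fix the matrix so that, in addition, for every $B$ all these nonzero strings have codewords of weight greater than $2pn$.

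All users compute the same list of messages whose codewords are within distance $pn$ of $y$. Given a listed message $(\sigma'_S,\lambda'_S)_S$, user $k$ does the following for each $S$ containing $k$. It solves $\sigma'_S$ for its unknown term, recomputes the squared norm, and compares it with $\lambda'_S$. With $a_S=\sigma'_S-\sigma_S$, the comparison reads
\begin{equation}\label{eq:quad}
\|v_S+k\,a_S\|^2=\lambda'_S.
\end{equation}
The user accepts the message if all its comparisons succeed, so it always accepts the true message. It decodes if it accepts only one message and declares failure otherwise.

The left side of (\ref{eq:quad}) is a polynomial in $k$ of degree at most two, in which $k^2$ has coefficient $\|a_S\|^2$. If three users in $S$ accept, then $a_S=0$ and $\lambda'_S=\lambda_S$. Suppose that a false message is accepted by a set $B$ of $3t$ users. It then differs from the true message only in blocks with $|S\cap B|\leq2$, so the two codewords are more than $2pn$ apart. This is impossible, since both are within distance $pn$ of $y$. The list has at most $H(p)/\epsilon+1$ false messages, and each is accepted by fewer than $3t$ users. Hence at most $s$ users fail.

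(b) Fix $y$ and a set $B$ of $s$ users. Consider the libraries whose words are within distance $\delta$ of $y$ and for which no user outside $B$ fails on $y$. They contain no $k$-confusable pair with $k\notin B$. As $s\leq r$, Lemma \ref{lem:density} bounds their density by $2^{-R_0F}$. Summing over $y$ and $B$ counts every library at least once for each point of a ball of radius $\delta$. Therefore
$$2^{nH(p)-O(\log n)}\leq2^{n+K-R_0F}.$$

(c) Apply the Plotkin bound to the code of Lemma \ref{lem:alpha}.
\end{IEEEproof}

For $s=0$, part (c) shows that $R/R_0$ is unbounded as $p\to1/4$. The corollary below gives the number of failures needed to keep this ratio at most six.

\begin{cor}
Let $0.245\leq p<1/4$ and $r/K=\mu\leq1/2$, and let $K$ be sufficiently large in terms of $p$ and $\mu$. For distinct demands, the least $s$ for which rate at most $6R_0$ is achievable for all large $F$ is
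$$\Theta\Big(\frac{1}{\mu}\log\frac{1}{1-4p}\Big),$$
with absolute implied constants.
\end{cor}
\begin{IEEEproof}
Put $\theta=1-4p<1/49$. For the upper bound use part (a) with $\epsilon=0.02$. Then $1-H(p)-\epsilon>1/6$, and Pinsker's inequality gives $1-H(2p)\geq\theta^2/2$.

For the lower bound, part (c) gives $\binom{K-s}{r+1}/\binom{K}{r+1}\leq6\theta$. For $s$ at most the upper bound, the left side tends to $(1-\mu)^s\geq e^{-2\mu s}$ as $K\to\infty$. For large $K$ we get $e^{-2\mu s}\leq7\theta\leq\sqrt\theta$, so $s\geq\ln(1/\theta)/(4\mu)$.
\end{IEEEproof}

\section{Conclusion}
We studied error correcting delivery for symmetric batch prefetching when $s$ users may declare failure. For distinct demands, $s\leq r$, large packets and $\delta$ in the range (\ref{eq:range}), the optimal redundancy falls from $2\delta$ to $\delta+\lfloor\delta/(s+1)\rfloor$, up to one packet. With many users and small caches, linear schemes obtain only a small part of this gain. On a binary link with $p<1/4$, a number of failures that does not grow with $K$ at a fixed cached fraction suffices to come within any fixed gap of the Shannon capacity.

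Our codes are obtained by random choice and decoded by exhaustive search. We have not determined the optimal length outside the range (\ref{eq:range}), and our lower bounds do not cover users who are allowed to output a wrong file.

\end{document}
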